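# Nearly Tight Conditional Lower Bounds for Proper Learning of Hereditary Elementary Formal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let H-EFS$(m,k,t,r)$ be the class of languages defined by hereditary elementary formal systems (EFSs) with at most $m$ clauses, $k$ variable occurrences per head, $t$ atoms per body, and arity $r$. Miyano, Shinohara and Shinohara proved by enumeration that this class is polynomial-time PAC-learnable, and asked for a more efficient algorithm. We bound the possible gain for proper learners, when $m\ge14$, $t\ge2$ and $k\ge\max\{4,r\}$. Under the randomized Strong Exponential Time Hypothesis (SETH), the best exponent of the running time lies between $(m-12)(k-2+2rt)$ and $2m(k+r+rt)+2k+1$. For fixed $k,r$ and $m,t\to\infty$ this is $(2+o(1))mrt$, which the original enumeration already attains. Under the weaker randomized Exponential Time Hypothesis (ETH), the exponent is $\Theta(m(k+rt))$ for large $m$. The lower bounds persist if the output may have any constant numbers of clauses and body atoms and any constant arity. Under randomized SETH we obtain a similar bound on the number of processors for proper **NC**-learning of length-bounded hereditary EFSs.

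**Keywords:** Elementary Formal System (EFS), PAC-learning, Exponential Time Hypothesis, **NC**-learning, Sample Compression.

## §1 Introduction

Elementary formal systems are Horn programs that operate directly on words. They go back to Smullyan [14], and Arikawa et al. [1] brought them into learning theory. For instance, the system

$$\Gamma=\{\,p(xx)\leftarrow p(x),\quad p(0)\,\}$$

proves $p(w)$ exactly when $w=0^{2^i}$ for some $i\ge0$. It is *hereditary*: every argument in a body is a subword of an argument in the corresponding head.

Miyano, Shinohara and Shinohara [10] measured hereditary EFSs by four bounds: $m$ on clauses, $k$ on variable occurrences in a head, $t$ on atoms in a body, and $r$ on arity. They proved that H-EFS$(m,k,t,r)$ is polynomial-time learnable in Valiant's model [16]. Given $N$ examples of length at most $n$, their algorithm tests $O(N^{mr}n^{2m(kr+r+rt)})$ candidates. They reported that this was too slow for their experiments on proteins, and closed with the problem of exploiting hereditariness to learn faster.

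There is a reason to hope for a large gain. Membership can be decided in time $n^{O(k)}$, with an exponent that does not involve $m$, $t$ or $r$. We show that the exponent of proper learning nevertheless grows with the product of these three parameters, under the usual hypotheses on satisfiability.

Let $e(m,k,t,r)$ be the best exponent of a proper learner, where any polynomial dependence on accuracy and confidence is allowed. Our main result is that randomized SETH implies

$$(m-12)(k-2+2rt)\ \le\ e(m,k,t,r)\ \le\ 2m(k+r+rt)+2k+1$$

for $m\ge14$, $t\ge2$ and $k\ge\max\{4,r\}$. The upper bound is an unconditional refinement of the count in [10]. Its term $2mrt$ comes from trying both ends of every argument of every body atom. The lower bound says that this part of the enumeration is asymptotically optimal, including the factor 2.

Earlier negative results do not address this question. The **NP**-completeness theorems of [10] concern patterns with unboundedly many variables. Sakamoto, Hirata and Arimura [13] studied query learning and prediction with an unbounded number of clauses. Stephan, Yoshinaka and Zeugmann [15] proved W[1]-hardness for consistent learning of pattern languages, which are the languages of one-clause systems. To our knowledge, no lower bound on $e(m,k,t,r)$ that grows with $m$ or $t$ has been published.

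The proof has two parts. First we construct EFSs that store an assignment to about $(m-12)(k-2+2rt)\log_2n$ Boolean variables. Such a system reads an example as a formula and evaluates it at the stored assignment. Treating examples as programs and the concept as their input is in the spirit of Cohen's dual automata problem [2]. What matters here is the amount stored: each end of each body argument carries almost $\log_2n$ bits.

Then we reduce satisfiability to learning these systems. We must exclude every consistent EFS, whether or not it resembles our construction. We borrow an idea from Hirahara's **NP**-hardness proof for learning programs [4]: labels are masked with random keys, so that a hypothesis must remember keys in order to predict. We combine it with the hardness of approximating parameterized set cover, due to Karthik, Laekhanukit and Manurangsi [6], in the form given by Lin [8].

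Two difficulties arise in this combination.

- An EFS need not be a short program. Its constants can contain whole examples, and hence far more than $O(\log n)$ bits about the keys. We use masks that remain random after any $m$ examples are revealed.
- To preserve the factor 2, a key must be much shorter than the logarithm of the number of keys. This rules out a union bound over the keys, and we use a stopping-time argument instead.

Section 3 proves the upper bound, Section 4 gives the construction, and Section 5 gives the reduction. Section 6 treats the length-bounded systems shown to be **NC**-learnable in [10].

## §2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The parameters $m,k,t,r$ are positive integer constants, on which $O$-notation may depend.

### 2.1 Patterns and Elementary Formal Systems

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. A *pattern* is a nonempty word of letters and variables. An *atom* is a predicate symbol applied to patterns. A *clause* $A\leftarrow A_1,\dots,A_j$ has *head* $A$ and a possibly empty *body* $A_1,\dots,A_j$. An *EFS* is a finite set of clauses. A *ground instance* of a clause is obtained by substituting nonempty words over $\Sigma$ for its variables.

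We use the standard description of provability by trees. A *proof tree* from $\Gamma$ is a finite tree of ground atoms in which each node, with its children as the body, forms a ground instance of a clause of $\Gamma$. An atom is *provable* if it is the root of a proof tree. For a unary symbol $p$, the language $L(\Gamma,p)$ consists of the words $w$ such that $p(w)$ is provable.

A clause is *hereditary* if every pattern of its body is a contiguous subword of a pattern of its head. If all clauses are hereditary, then every argument in a proof tree of $p(w)$ is a subword of $w$.

**Definition 2.1**
An *$(m,k,t,r)$-system* is a pair $(\Gamma,p)$ in which $\Gamma$ has at most $m$ clauses, all hereditary, with at most $k$ variable occurrences in each head, at most $t$ atoms in each body, and arities at most $r$. The languages of these systems form the class H-EFS$(m,k,t,r)$. A system, written out letter by letter, is a *name* of its language.

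### 2.2 The Exponent of Learning

A *sample* is a nonempty list of words with labels in $\{0,1\}$. A system is *consistent* with it if its language contains all words labelled 1 and none labelled 0.

A *learner* for a class $\mathcal C$ is a possibly randomized algorithm on a random access machine. It receives $\varepsilon,\delta,n,s$ and can draw labelled examples of a target in $\mathcal C$ from an arbitrary distribution on words of length at most $n$. If the target has a name of length at most $s$, it must output a hypothesis of error less than $\varepsilon$ with probability at least $1-\delta$.

**Definition 2.2**
A learner *has exponent $e$* if it runs in time $O((n+s)^e(\varepsilon\delta)^{-c})$ for some constant $c$. A learner for H-EFS$(m,k,t,r)$ is *proper* if it outputs $(m,k,t,r)$-systems. The infimum of the exponents of proper learners is denoted by $e(m,k,t,r)$.

Let $\sigma_d$ be the infimum of the numbers $x$ such that $d$-SAT on $V$ variables has a bounded-error randomized algorithm running in time $O(2^{xV})$. Put $\sigma=\sup_d\sigma_d\le1$. The randomized forms of the hypotheses of [5] are as follows. *Randomized ETH* states that $\sigma_3>0$, and so implies $\sigma>0$. *Randomized SETH* states that $\sigma=1$.

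## §3 An Upper Bound by Enumeration

We first sharpen Lemmas 5.1 and 5.2 of [10]. The lower bound also uses both refinements.

**Lemma 3.1**
For an $(m,k,t,r)$-system, membership of $w$ in $L(\Gamma,p)$ can be decided in time $O(\|\Gamma\|+|w|^{2k+1})$, where $\|\Gamma\|$ is the length of the system.

**Proof**
Discard the clauses that have a head pattern longer than $w$. Each remaining clause has at most $k$ variables. Substituting subwords of $w$ gives $O(|w|^{2k})$ ground clauses of length $O(|w|)$, which include all those used in proof trees of $p(w)$. Identify equal atoms with a trie, and apply linear-time inference for propositional Horn clauses [3]. ■

Put $B=2m(k+r+rt)$. The next lemma says that a consistent system can be cut out of $m$ examples by specifying $B$ positions.

**Lemma 3.2**
For each $n\ge1$ there are a set $\mathcal R_n$ of $O(n^B)$ *recipes* and a map $\Phi$, computable in time $O(n)$, that sends $m$ words of length at most $n$ and a recipe to an $(m,k,t,r)$-system. They have the following property.

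Suppose that an $(m,k,t,r)$-system $(\Gamma,p)$ is consistent with a sample $S$ of words of length at most $n$. Then $\Phi(w_1,\dots,w_m,\rho)$ is consistent with $S$ for some words $w_i$ of $S$ and some $\rho\in\mathcal R_n$. Up to renaming, this system is obtained from $\Gamma$ by deleting clauses.

**Proof**
Choose a proof tree for each positive example and delete all unused clauses. This preserves consistency. Every predicate symbol in the remaining clauses occurs in a head, so we may rename predicates and variables into fixed finite sets.

For the $i$-th remaining clause, choose a positive example $w_i$ and a substitution $\theta$ with which the clause is used in the tree of $w_i$. For each head pattern $\pi$, fix an occurrence of $\pi\theta$ in $w_i$. Record the following positions:

- both ends of each such occurrence, at most $2r$ numbers;
- both ends, within these occurrences, of the image of each variable occurrence, at most $2k$ numbers;
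- both ends of each body pattern inside a head pattern, at most $2rt$ numbers.

All these numbers lie in $[n]$, since $|\pi|\le|\pi\theta|\le n$. Also record the number of clauses, the predicate and arity of each atom, the sequence of variables in each head pattern, and the head pattern from which each body pattern is cut. These additional data have a bounded number of values.

The recorded data form the recipe. Together with the $w_i$ they determine the clauses, and $\Phi$ performs this reconstruction. On data that describe no system, $\Phi$ returns the system without clauses. ■

**Theorem 3.1**
$e(m,k,t,r)\le B+2k+1$.

**Proof**
We use the sample compression argument of [9]. Draw $N$ examples. Try every choice of $m$ positions in the sample and a recipe, and output a consistent system. One exists by Lemma 3.2.

For a fixed choice, the system is independent of at least $N-m$ examples. Hence some consistent candidate has error at least $\varepsilon$ with probability at most $N^m|\mathcal R_n|(1-\varepsilon)^{N-m}$. This is at most $\delta$ for a suitable $N=O(\varepsilon^{-1}\log(2n/(\varepsilon\delta)))$. By Lemma 3.1, the running time is $O(N^{m+1}n^{B+2k+1})$. ■

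## §4 Hereditary EFSs That Evaluate Formulas

A *formula* is a binary tree of connectives $\wedge,\vee$ with literals at its leaves. Its size $|G|$ is its number of nodes.

**Definition 4.1**
Let $E$ be a positive integer. A class $\mathcal C$ *evaluates formulas at rate $E$* if there is a constant $c_0\ge1$ such that the following holds for all $\ell\ge1$. There are a binary word $w(G)$ for each formula $G$ over $E\ell$ variables, and a language $L_a\in\mathcal C$ for each $a\in\{0,1\}^{E\ell}$, satisfying:

(a) $w(G)\in L_a$ if and only if $G(a)=1$.

(b) The length of $w(G)$ and the time to compute it are at most $c_0(|G|\ell)^{c_0}2^\ell$.

(c) $L_a$ has a name of length at most $c_0\ell^{c_0}2^\ell$.

**Theorem 4.1**
If $m\ge13$, $t\ge2$ and $k\ge\max\{4,r\}$, then H-EFS$(m,k,t,r)$ evaluates formulas at rate $E=(m-12)(k-2+2rt)$.

**Proof**
We first work over the eleven letters

$$0\qquad1\qquad\bullet\qquad\langle\qquad\rangle\qquad\wedge\qquad\vee\qquad[\qquad]\qquad\diamond\qquad\#$$

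and pass to a binary alphabet at the end.

*Cells.* Divide the $E\ell$ Boolean variables into $E$ cells of $\ell$ variables each. For every $i\in[m-12]$ there are *head cells* $(i,h)$ with $h\in[k-2]$, and *body cells* $(i,j,h)$ with $j\in[t]$ and $h\in[2r]$. Write $a(\gamma)\in\{0,1\}^\ell$ for the restriction of $a$ to the cell $\gamma$. We identify the literals with the integers $\lambda\in[2E\ell]$.

*Tags and probes.* For $h\in[k-2]$ and $v\in\{0,1\}^\ell$, the *tag* $T(h,v)$ is the word $[\,0^h1v\,]$. For a literal $\lambda$, list all tags in order of nondecreasing $h$. If $\lambda$ belongs to a head cell $(i,h)$, omit the tags $T(h,v)$ for which $v$ makes $\lambda$ false. The *probe* $P_\lambda$ is this list, with a letter 0 between consecutive tags and at both ends.

*Records.* For a body cell $\gamma=(i,j,h)$ and $v\in\{0,1\}^\ell$, take the following literals:

- those of $\gamma$ that $v$ makes true;
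- all those of the head cells $(i,\cdot)$;
- all those of the body cells $(i,j',\cdot)$ with $j'\ne j$.

If they are $\lambda_1<\dots<\lambda_u$, the *record* $R(\gamma,v)$ is $10^{\lambda_1}10^{\lambda_2}1\cdots10^{\lambda_u}1$. Thus a record lists $\lambda$ exactly when it has the subword $10^\lambda1$.

The *dictionary* $D$ is the list of all records, with $\diamond$ between consecutive records and at both ends. For a record $R$, fix a suffix $\mathrm{suf}(R)$ of $D$ that begins with $R\diamond$, and a prefix $\mathrm{pre}(R)$ of $D$ that ends with $\diamond R$. The *query* for $\lambda$ is

$$Q_\lambda=\diamond\,P_\lambda\,D\,\#\,0^\lambda\,\#\,D .$$

It has length $O(\ell^22^\ell)$ and does not depend on $a$.

*The system.* Twelve clauses of $\Gamma_a$ are fixed:

$$\begin{array}{rl}
(1)&p(x\langle y\rangle x)\leftarrow p'(y)\\
(2)&p'(x\wedge y)\leftarrow p(x),\,p(y)\\
(3),(4)&p'(x\vee y)\leftarrow p(x),\qquad p'(x\vee y)\leftarrow p(y)\\
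(5)&q(x_1,\dots,x_r)\leftarrow q(x_2,\dots,x_r,x_1)\\
(6)&q(x_1,\dots,x_r)\leftarrow q'(x_1)\\
(7),(8)&q'(0x)\leftarrow q'(x),\qquad q'(1x)\leftarrow q'(x)\\
(9),(10)&q'(x0)\leftarrow q'(x),\qquad q'(x1)\leftarrow q'(x)\\
(11),(12)&q'(1x1y\#x\#z),\qquad q'(y\#x\#z1x1).
\end{array}$$

The remaining clauses store $a$. For $i\in[m-12]$, the clause $C_i$ is

$$p'(\diamond\,y_0T_1y_1\cdots T_{k-2}y_{k-2}\,D\,\#x\#\,D)\leftarrow A_1,\dots,A_t ,$$

where $T_h=T(h,a(i,h))$ and $A_j=q(\pi_{j1},\dots,\pi_{jr})$, with

$$\pi_{jh}=\mathrm{suf}(R_{j,2h-1})\,\#x\#\,\mathrm{pre}(R_{j,2h}),\qquad R_{j,h}=R\big((i,j,h),a(i,j,h)\big).$$

Each $\pi_{jh}$ is a subword of $D\#x\#D$, and the head of $C_i$ has $k$ variable occurrences. Hence $(\Gamma_a,p)$ is an $(m,k,t,r)$-system. Its length is $O(\ell^22^\ell)$.

**Claim 1**
The atom $q'(\mathrm{suf}(R)\,\#0^\lambda\#\,\mathrm{pre}(R'))$ is provable if and only if $R$ or $R'$ lists $\lambda$.

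**Proof**
Read from the root, a proof deletes letters 0 and 1 from the two ends and finishes with (11) or (12). Since $\diamond$ cannot be deleted, the deletions stay within $R$ and $R'$. The word has exactly two letters $\#$, so the last step has $x=0^\lambda$. The remaining word therefore begins or ends with $10^\lambda1$, and this occurrence lies in $R$ or $R'$.

Conversely, given such an occurrence, delete letters until it is at an end, and apply (11) or (12). The values of $y$ and $z$ contain $\diamond$, so they are nonempty. ■

**Claim 2**
The atom $p'(Q_\lambda)$ is provable if and only if $a$ makes $\lambda$ true.

**Proof**
A query contains no connective, so only the clauses $C_i$ can apply. Because of the two letters $\#$, a substitution matches the head of $C_i$ exactly when it sends $x$ to $0^\lambda$ and $y_0T_1\cdots T_{k-2}y_{k-2}$ to $P_\lambda$. The tags of a probe are bracketed, ordered by $h$, and surrounded by zeros. So such a substitution exists exactly when no $T_h$ has been omitted from $P_\lambda$.

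By (5), (6) and Claim 1, the resulting instance of $A_j$ is provable exactly when one of $R_{j,1},\dots,R_{j,2r}$ lists $\lambda$. Let $i_0$ be the first index of the cell of $\lambda$. There are three cases.

- If $i\ne i_0$, no body atom of $C_i$ is provable.
- If $i=i_0$ and $\lambda$ is in a head cell, all body atoms are provable. The head matches exactly when $\lambda$ is true.
- If $i=i_0$ and $\lambda$ is in a body cell $(i,j,h)$, the head matches and every $A_{j'}$ with $j'\ne j$ is provable. The atom $A_j$ is provable exactly when $\lambda$ is true. ■

Now number the nodes of a formula $G$ by $1,\dots,|G|$. For a node $\nu$ put

$$W_\nu=\bullet^\nu\langle I_\nu\rangle\bullet^\nu .$$

Here $I_\nu=Q_\lambda$ if $\nu$ is a leaf with literal $\lambda$. If $\nu$ has children $\mu,\mu'$, then $I_\nu$ is $W_\mu\wedge W_{\mu'}$ or $W_\mu\vee W_{\mu'}$, according to its connective. Let $W$ be the word of the root.

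**Claim 3**
The atom $p(W_\nu)$ is provable if and only if the subformula at $\nu$ is true under $a$.

**Proof**
Call a subword of $W$ *aligned* if it begins where some $W_\mu$ begins and ends where some $W_{\mu'}$ ends. It then begins with $\bullet^\mu\langle$ and ends with $\rangle\bullet^{\mu'}$.

Suppose that this word has the form $u\langle v\rangle u$. Either $u=\bullet^\mu$, or $u$ begins with $\bullet^\mu\langle$. The second case would give an occurrence of $\rangle\bullet^\mu\langle$, and $W$ has none. So $u=\bullet^\mu$, which forces $\mu'=\mu$ and $v=I_\mu$. Thus $p$ is provable of an aligned word exactly when that word is some $W_\mu$ and $p'(I_\mu)$ is provable.

We proceed by induction on the subformula. Claim 2 handles the leaves. At an inner node, $I_\nu$ begins with $\bullet$, so no $C_i$ applies. Clauses (2)–(4) split $I_\nu$ at a connective into two aligned words. If $p$ is provable of the left one, it is the word of the left child. The same holds on the right. A successful split is therefore at the connective of $\nu$, and (2)–(4) compute the value of that connective. ■

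*Binary alphabet.* Let $\varphi$ replace the $i$-th of the eleven letters by $110^i10^{12-i}$ and leave variables unchanged. In a concatenation of these codewords, $11$ occurs only at the start of a codeword. Hence every occurrence of a codeword respects the codeword boundaries.

No head pattern of $\Gamma_a$ has two adjacent variable occurrences. So whenever a coded head matches a coded atom, every variable receives a concatenation of codewords. By induction from the root, the proof trees of $p(\varphi(W))$ from $\varphi(\Gamma_a)$ are exactly the images of the proof trees of $p(W)$ from $\Gamma_a$.

Coding preserves hereditariness and all four bounds. Take $w(G)=\varphi(W)$ and $L_a=L(\varphi(\Gamma_a),p)$. Condition (a) follows from Claim 3. Since $|W|=O(|G|^2+|G|\ell^22^\ell)$ and the construction is explicit, (b) and (c) hold as well. ■

As a by-product we get unconditional bounds on the VC-dimension.

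**Corollary 4.1**
For parameters as in Theorem 4.1, the VC-dimension of H-EFS$(m,k,t,r)$ on words of length at most $n$ lies between $E\log_2n-O(\log\log n)$ and $B\log_2n+O(\log\log n)$.

**Proof**
The words $w(G)$ of the $E\ell$ formulas consisting of one positive literal are shattered. Their length is at most $n$ for some $\ell=\log_2n-O(\log\log n)$. Conversely, if $N$ words are shattered, then $2^N\le N^m|\mathcal R_n|$ by Lemma 3.2. ■

## §5 Classes That Evaluate Formulas Are Slow to Learn

We begin with the set cover gadget of Lin [8], applied to the splitting of variables into blocks from [11]. We include a proof because we need a version with only polynomially many constraints.

**Lemma 5.1**
Fix positive integers $d,K,L$. Let $F$ be a $d$-CNF without repeated clauses, whose $V=Kb$ variables are split into $K$ blocks of size $b$. Put $I=[K]\times\{0,1\}^b$. In time $2^bV^{O(1)}$ one can construct subsets $H_u\subseteq I$ for $u\in U$, with $|U|=V^{O(1)}$, such that:

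(a) If $(a_1,\dots,a_K)$ satisfies $F$, then $\{(j,a_j)\mid j\in[K]\}$ meets every $H_u$.

(b) If $F$ is unsatisfiable, no set of at most $L$ elements meets every $H_u$.

**Proof**
For $J\in[b]^L$, let $a|J\in\{0,1\}^L$ be the projection of $a$ to the coordinates in $J$. Let $U$ consist of all pairs $(J,\psi)$ in which $\psi$ maps each $g=(g_1,\dots,g_K)\in(\{0,1\}^L)^K$ to an element of $[K]$ or to a clause of $F$. There are $V^{O(1)}$ such pairs.

Put $(j,a)$ into $H_{(J,\psi)}$ if there is a $g$ with $g_j=a|J$ such that either $\psi(g)=j$, or $\psi(g)$ is a clause satisfied by assigning $a$ to block $j$.

For (a), take $g=(a_1|J,\dots,a_K|J)$. Whatever the value of $\psi(g)$, it puts some $(j,a_j)$ into $H_{(J,\psi)}$.

For (b), let $T\subseteq I$ with $|T|\le L$. Choose $J$ so that the projection is injective on the strings occurring in $T$. This is possible because, as long as two projections coincide, a further coordinate increases the number of distinct projections.

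Given $g$, suppose first that for some $j$ no $(j,a)\in T$ has $a|J=g_j$. Then put $\psi(g)=j$. Otherwise there is a unique such $(j,a_j)\in T$ for each $j$, and we let $\psi(g)$ be a clause falsified by $(a_1,\dots,a_K)$. In neither case does $g$ put an element of $T$ into $H_{(J,\psi)}$. ■

The next lemma converts this gap into a small probability. Its bound does not depend on the number of random variables, which is what permits short keys.

**Lemma 5.2**
Let $f_1,\dots,f_N$ be independent random variables with finite ranges. Let $H_u\subseteq[N]$, for $u\in U$, be such that no set of at most $L$ indices meets every $H_u$. Let $Y_u$ be a real function of $(f_i)_{i\in H_u}$. Suppose that

$$\operatorname{Var}(Y_u\mid f_1,\dots,f_i)\le v$$

for all $u$, all $0\le i\le N$, and all values of $f_1,\dots,f_i$. Then

$$\Pr\big[\,|Y_u-\mathbb EY_u|\ge\tfrac14\text{ for all }u\,\big]\le(16L^2|U|v)^L .$$

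**Proof**
Consider the martingales $M_u(i)=\mathbb E[Y_u\mid f_1,\dots,f_i]$. By independence, $M_u(i)=M_u(i-1)$ whenever $i\notin H_u$.

Put $\tau=1/(4L)$ and $i_0=0$. If $i_j$ is finite, let $i_{j+1}$ be the least $i>i_j$ such that $|M_u(i)-M_u(i_j)|\ge\tau$ for some $u$. If there is no such $i$, or if $i_j=\infty$, put $i_{j+1}=\infty$.

Condition on any history up to a finite stopping time $i_j$. The increment $M_u(N)-M_u(i_j)$ has conditional second moment at most $v$. By Kolmogorov's maximal inequality for martingales, $M_u$ later differs from $M_u(i_j)$ by at least $\tau$ with probability at most $v/\tau^2$. So $i_{j+1}$ is finite with conditional probability at most $|U|v/\tau^2$. It follows that

$$\Pr[i_L<\infty]\le(16L^2|U|v)^L .$$

Suppose that $i_L=\infty$, and let $i_1,\dots,i_j$, with $j<L$, be the finite stopping times after $i_0$. Some $H_u$ contains none of them, and this $M_u$ does not move at any of these times. Therefore

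$$|M_u(i_h)-M_u(i_{h-1})|=|M_u(i_h-1)-M_u(i_{h-1})|<\tau\qquad(h\in[j]).$$

Also $|M_u(N)-M_u(i_j)|<\tau$. Summing gives $|Y_u-\mathbb EY_u|<(j+1)\tau\le1/4$. ■

**Theorem 5.1**
Suppose that $\mathcal C$ evaluates formulas at rate $E$. If $\mathcal C$ has a learner of exponent $e$ that outputs $(m',k',t',r')$-systems, for any constants $m',k',t',r'$, then

$$\max\{e,\,2k'+1\}\ge\sigma E .$$

**Proof**
Fix $d$ and $K$. We give a randomized algorithm for a $d$-CNF $F$ on $V$ variables. After removing repeated clauses and adding a bounded number of unused variables, we may assume that $V$ is a large multiple of $K^2(m'+2)E$. Put $b=V/K$ and $\ell=(V+V/K)/E$.

Let $\mathbb F$ be the field with $2^{V/(K^2(m'+2))}$ elements, and let $\chi:\mathbb F\to\{0,1\}$ return the first bit of an element. A *key* is a polynomial over $\mathbb F$ of degree at most $m'+1$. It takes $V/K^2$ bits. The values of a uniformly random key at any $m'+2$ distinct points are independent and uniform.

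Let $c_0$ be the constant of Definition 4.1, and let $n$ be the least power of two with

$$n\ge2^{(1/E+(2c_0+2)/K)V}.$$

Take $\mathcal R_n$ and $\Phi$ from Lemma 3.2 for the parameters $m',k',t',r'$. There is an integer constant $C$ with $|\mathcal R_n|\le2^{CV}$. Now put $L=(C+1)K^2(m'+2)$, so that

$$|\mathbb F|^L=2^{(C+1)V}.$$

Construct $I$ and $(H_u)_{u\in U}$ by Lemma 5.1.

*The formulas.* Read an assignment to $E\ell=K(b+V/K^2)$ variables as $K$ pairs $(a_j,\hat f_j)$, where $a_j\in\{0,1\}^b$ and $\hat f_j$ is a key. For $u\in U$, $z\in\mathbb F$ and $X\in\{0,1\}^{H_u}$, let $G(u,z,X)$ express the condition

$$\bigvee_{j\in[K]}\Big((j,a_j)\in H_u\ \text{ and }\ X_{(j,a_j)}\oplus\chi(\hat f_j(z))=1\Big).$$

Each of the $K$ disjuncts depends on at most $2V/K$ variables. We write it in disjunctive normal form from its truth table, using a fixed contradiction if it is identically false. This determines $G(u,z,X)$, and its size is $O(V2^{2V/K})$.

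By Definition 4.1, for large $V$ the words $w(G(u,z,X))$ have length at most $n$, and every $L_a$ has a name of length at most $n$.

*The sample.* Choose independent uniform keys $f_i$ for $i\in I$. For each $u\in U$, repeat the following $V^2$ times with fresh random choices:

1. Choose $z\in\mathbb F$ and $y\in\{0,1\}$ uniformly.
2. Put $X_i=y\oplus\chi(f_i(z))$ for $i\in H_u$.
3. Append the word $w(G(u,z,X))$ with label $y$ to the sample $S$.

Thus $|S|=|U|V^2=V^{O(1)}$.

**Claim 1**
If $F$ is satisfiable, some $L_a$ is consistent with $S$.

**Proof**
Let $(a_1,\dots,a_K)$ satisfy $F$, and let $a$ consist of the pairs $(a_j,f_{(j,a_j)})$. For each example, Lemma 5.1(a) gives a $j$ with $(j,a_j)\in H_u$. Every such $j$ has $X_{(j,a_j)}\oplus\chi(f_{(j,a_j)}(z))=y$. Hence the formula takes the value $y$ at $a$. ■

**Claim 2**
If $F$ is unsatisfiable, then with probability $1-o(1)$ no $(m',k',t',r')$-system is consistent with $S$.

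**Proof**
By Lemma 3.2, it suffices to consider the systems that $\Phi$ produces from $m'$ positions in $S$ and a recipe. Fix these positions and the recipe.

Condition on the pairs $(z,y)$ at the chosen positions, and let $Z$ be the set of their points $z$. Condition also on $f_i(z)$ for all $i\in I$ and $z\in Z$. The chosen words are now fixed, and so is the system. Let $h$ be the characteristic function of its language.

Under this conditioning the keys remain independent. Since $|Z|\le m'$, the values of each key at any two distinct points outside $Z$ are independent and uniform.

For $u\in U$ and $z\notin Z$, let $Y_{u,z}$ be the fraction of the two labels $y$ for which $h$ correctly classifies the example generated from $u,z,y$. This is a function of the vector $(\chi(f_i(z)))_{i\in H_u}$. That vector is uniform, so $X$ has the same distribution for both labels. The word depends only on $u,z,X$, and hence $\mathbb EY_{u,z}=1/2$.

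Let $Y_u$ be the average of $Y_{u,z}$ over $z\notin Z$. Order $I$ arbitrarily and fix any initial segment of the keys. Each $Y_{u,z}$ then depends only on the values of the remaining keys at $z$. These variables are therefore pairwise independent as $z$ varies. They lie in $[0,1]$, so the conditional variance of $Y_u$ is at most

$$\frac1{4(|\mathbb F|-m')}\le\frac1{|\mathbb F|}.$$

Lemmas 5.1(b) and 5.2 now show that some $u$ has $Y_u<3/4$, except with probability $(16L^2|U|/|\mathbb F|)^L$.

Fix keys for which such a $u$ exists. At least $V^2-m'$ examples for this $u$ lie outside the chosen positions, and their pairs $(z,y)$ are still independent and uniform. Each is classified correctly with probability at most $3/4+m'/|\mathbb F|\le7/8$.

Summing over positions and recipes, a consistent system exists with probability at most

$$|S|^{m'}2^{CV}\Big((16L^2|U|)^L\,2^{-(C+1)V}+(7/8)^{V^2-m'}\Big)=o(1).\qquad■$$

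*The algorithm.* We use the learner as a consistency test, as in [12]. Run it with length parameter $n$, $s=n$, $\delta=1/4$ and $\varepsilon=1/(2|S|)$. Answer its requests from a distribution on $S$ that gives each entry probability at least $\varepsilon$, and stop it if it exceeds its time bound. Accept exactly when it outputs an $(m',k',t',r')$-system consistent with $S$.

If $F$ is satisfiable, Claim 1 shows that we accept with probability at least $3/4$, because error below $\varepsilon$ implies consistency. Otherwise Claim 2 shows that we accept with probability $o(1)$.

Constructing $S$ takes time $V^{O(1)}n$, including an exhaustive search for a polynomial that defines $\mathbb F$. Put $\bar e=\max\{e,2k'+1\}$. By Lemma 3.1, learning and checking take time $V^{O(1)}n^{\bar e}$. Therefore

$$\sigma_d\le\bar e\,\Big(\frac1E+\frac{2c_0+2}K\Big).$$

Letting $K\to\infty$ and taking the supremum over $d$ gives $\sigma\le\bar e/E$. ■

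**Theorem 5.2**
Let $m\ge14$, $t\ge2$ and $k\ge\max\{4,r\}$.

(1) Under randomized SETH,
$$(m-12)(k-2+2rt)\le e(m,k,t,r)\le2m(k+r+rt)+2k+1 .$$
In particular, $e(m,k,t,r)=(2+o(1))mrt$ as $m,t\to\infty$ with $k=o(rt)$.

(2) Under randomized ETH, there are absolute constants $m_0$ and $c>0$ such that, for $m\ge m_0$,
$$c\,m(k+rt)\le e(m,k,t,r)\le5m(k+rt).$$

Both lower bounds also hold for learners that output $(m',k,t',r')$-systems, for arbitrary constants $m',t',r'$.

**Proof**
The upper bounds follow from Theorem 3.1. For the lower bounds, let $E=(m-12)(k-2+2rt)$, and note that $E\ge(m-12)(k+2)$. If $\sigma(m-12)\ge2$, then $\sigma E>2k+1$. Theorems 4.1 and 5.1 then show that every such learner has exponent at least $\sigma E$.

Taking $\sigma=1$ gives (1). For (2), take $m_0=12+\lceil2/\sigma\rceil$ and use $E\ge m(k+rt)/14$. ■

**Remark 5.1**
With a cryptographic assumption in place of SETH, Theorem 4.1 applies to arbitrary hypotheses by the usual argument [7, 16]. Suppose that a Boolean function of a $\kappa$-bit key and an input has uniform **NC** circuits. Suppose also that it cannot be predicted from random examples, with success probability $2/3$ for all keys, in time $O(2^{\alpha\kappa})$.

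For each input, the function is a formula of size $2^{o(\kappa)}$ in the key. Take $\ell=\lceil\kappa/E\rceil$. A learner of exponent $e\ge1$, whose hypotheses can be evaluated within its time bound, then predicts the function in time $2^{(e/E+o(1))\kappa}$. Hence $e\ge\alpha E$. Under this assumption the bound also covers the class of finite unions studied in [10], which contains H-EFS$(m,k,t,r)$.

## §6 Length-bounded EFSs and NC-learning

A clause is *length-bounded* if, under every substitution, the total length of its body patterns is at most that of its head patterns. It is equivalent to require this inequality before substitution, and to require that no variable occurs more often in the body than in the head.

The class LB-H-EFS$(m,k,r)$ is defined by length-bounded hereditary EFSs with the bounds $m,k,r$. Every language in it has such a system with at most $k$ atoms per body [10, Remark 6.1]. We take these length-bounded $(m,k,k,r)$-systems as names and as proper hypotheses, and write $e_{\rm LB}(m,k,r)$ for the resulting exponent.

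By [10, Theorem 6.1], this class is **NC**-learnable in the sense of [17], that is, learnable in polylogarithmic time with polynomially many processors. We now bound the degree of that polynomial.

**Lemma 6.1**
If $m\ge13$, $r\ge2$ and $k\ge\max\{3,r\}$, then LB-H-EFS$(m,k,r)$ evaluates formulas at rate $2(m-12)k(r-1)$.

**Proof**
We modify the construction of Theorem 4.1. Use only body cells $(i,j,h)$, now with $j\in[k]$ and $h\in[2r-2]$. Define the records and $D$ as before, and put $Q_\lambda=D^{2kr}(\#0^\lambda)^k\#$. The clause $C_i$ becomes

$$p'\big(D^{2kr}(\#x)^k\#\big)\leftarrow A_1,\dots,A_k,\qquad A_j=q(x,u_{j1},\dots,u_{j,r-1}),$$

where $u_{jh}=\mathrm{suf}(R_{j,2h-1})\,\mathrm{pre}(R_{j,2h})$ is a subword of $DD$. Keep (1)–(4), and replace (5)–(12) by the eight clauses

$$\begin{array}{l}
q(x,y_1,\dots,y_{r-1})\leftarrow q(x,y_2,\dots,y_{r-1},y_1),\\
q(x,y_1,\dots,y_{r-1})\leftarrow q'(x,y_1),\\
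q'(x,cy)\leftarrow q'(x,y),\qquad q'(x,yc)\leftarrow q'(x,y)\qquad(c=0,1),\\
q'(x,1x1y),\qquad q'(x,y1x1).
\end{array}$$

All clauses are hereditary and respect the bounds. No body has more constant letters than its head, or more occurrences of any variable. So the system is length-bounded, and it remains so after binary coding.

Deletions from $u_{jh}$ again stop at $\diamond$. Thus $q'(0^\lambda,u_{jh})$ is provable exactly when $R_{j,2h-1}$ or $R_{j,2h}$ lists $\lambda$. The head of every $C_i$ matches $Q_\lambda$, and only with $x=0^\lambda$. Claim 2 of Theorem 4.1 therefore follows from its first and third cases.

Queries and the head patterns of the $C_i$ still begin with $\diamond$ and contain none of $\bullet,\langle,\rangle,\wedge,\vee$. No head pattern has adjacent variables. Hence Claim 3 and the binary coding apply unchanged. ■

**Theorem 6.1**
Let $m\ge14$, $r\ge2$ and $k\ge\max\{3,r\}$. Under randomized SETH,

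$$2(m-12)k(r-1)\le e_{\rm LB}(m,k,r)\le2m(k+r+kr)+2k+1 .$$

In particular, $e_{\rm LB}(m,k,r)=(2+o(1))mkr$ as $m,r\to\infty$. Under the same hypothesis, a proper **NC**-learner with $O((n+s)^e(\varepsilon\delta)^{-c})$ processors must have $e\ge2(m-12)k(r-1)$.

**Proof**
Deleting clauses preserves length-boundedness, and this property can be checked in linear time. So the algorithm of Theorem 3.1, with $t=k$, may be restricted to length-bounded candidates. This gives the upper bound.

Since $2(m-12)k(r-1)\ge4k>2k+1$, Lemma 6.1 and Theorem 5.1 give the lower bound. Finally, simulating the parallel learner sequentially gives a learner of exponent $e'$ for every $e'>e$. ■

## §7 Conclusion

For $t\ge2$, $k\ge\max\{4,r\}$ and large $m$, randomized ETH fixes the exponent of properly learning H-EFS$(m,k,t,r)$ up to a constant factor. Randomized SETH also fixes its leading constant when $m$ and $t$ grow and $k=o(rt)$. Under that hypothesis, for fixed $k$ and $r$, no proper learner can improve the leading term of the exponent obtained in [10]. A substantially faster method would have to restrict the targets or the distribution, or use hypotheses beyond those covered by Theorem 5.1.

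Several cases remain undetermined. Our bounds place the coefficient of $mk$ between 1 and 2, and they are not tight for small $m$. We do not treat $t=1$. For $r>k$, the lower bound holds with $k$ in place of $r$, but we do not claim that it is tight. It is also open whether the lower bound for finite unions in Remark 5.1 can be based on SETH alone.
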